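# The Minimal Dimension of a Hidden Conditioning Set and Application in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

How many hidden continuous variables are needed to make observed variables conditionally independent? For Gaussian variables this is a question about ranks. We study it for positive analytic densities of arbitrary functional form. For two sets of variables, $r$ hidden variables suffice if and only if the singular values of a kernel cross-covariance operator are $O(\exp(-ck^{1/r}))$. This yields a test that is consistent against every alternative in the class. For several sets driven by independent hidden causes, we prove a dichotomy. If the pattern of confounding is 2-colourable, the true number of hidden variables is generically the smallest possible. Otherwise, once the causes have large enough dimension, it is never the smallest. For example, three pairwise confounders of dimension $d$ can always be replaced exactly by $\lfloor\omega d\rfloor+1$ variables, where $\omega<2.372$ is the exponent of matrix multiplication. Conversely, every such bound yields an approximate algorithm for multiplying matrices.

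## 1 Introduction

Conditional independence (CI) is the main link between causal structure and data (Spirtes et al., 2001). For Gaussian variables, covariance matrices answer two questions about it. Partial correlation tells whether $X\perp\!\!\!\perp Y|Z$ for an observed $Z$. The rank of the cross-covariance matrix tells how many *unobserved* variables are needed to make $X$ and $Y$ conditionally independent.

Zhang et al. (2011) proposed a nonparametric answer to the first question, based on kernel cross-covariance operators. Their main obstacle was the dimension of the conditioning set. They also noted that it cannot in general be reduced to a single index when the variables depend on overlapping parts of it. This raises the second question in nonparametric form: how small can a conditioning set be, if we are free to choose it?

Existing work on this question falls into three categories. The first uses ranks of finite arrays. Linear models have trek separation (Sullivant et al., 2010), which Spirtes (2013) extended to partly nonlinear models. Discrete hidden variables have matrix and tensor ranks (Janzing et al., 2011; Chen et al., 2024). Prashant et al. (2025) and Li et al. (2026) use ranks of Jacobians and Hessians. These works derive constraints from an assumed model. They do not show that a continuous nonparametric distribution satisfying the constraints has a hidden explanation of the indicated dimension.

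The second category identifies nonparametric latent models from injectivity assumptions (Hu and Schennach, 2008). It requires two disjoint groups of measurements, each of which responds to all the hidden variables. The third measures the hidden variable by information (Wyner, 1975), or by dimension under restricted constructions (Hanna et al., 2023).

In this paper we characterize the minimal dimension for every positive analytic density on a cube. It is classical that approximation rates of analytic functions reflect their number of variables (Kolmogorov, 1958; see Belkin, 2018, for kernels). Our first contribution is a converse: any sufficiently fast expansion into products, with arbitrary signs, can be turned into an exact probabilistic model. For two sets of variables, the spectrum of one kernel operator then decides the question, with no faithfulness assumption.

Our second contribution concerns several sets with overlapping hidden causes. We give a graphical condition that decides, for causes of large dimension, whether their true number is minimal. When it fails, the algebra behind fast matrix multiplication produces a smaller model with exactly the same observed distribution. To our knowledge, neither result was known.

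## 2 Separators, Expansions and Tensors

Let $I=[0,1]$. We observe $m\ge2$ sets of variables $X_i\in I^{q_i}$ with joint density $p$. A function on a closed cube is *analytic* if it extends holomorphically to a complex neighbourhood of the cube. Throughout, $p$ is strictly positive and analytic.

We write $\|\cdot\|$ for the supremum norm of a function. The degree of a polynomial is its largest degree in any one variable. Constants $C,c>0$ may change from line to line, but never depend on running indices such as $j,k,L$.

A *separator of dimension $r\geq 1$* is a random vector $Z\in I^r$ such that $(X_1,\dots,X_m,Z)$ has a positive analytic density and $X_1,\dots,X_m$ are mutually independent given $Z$. The least such dimension is $r(p)$. The Rosenblatt transform of a positive analytic density is analytic with analytic inverse, so $Z$ may always be taken uniform.

We say that $p$ has an *expansion of order $r$* if there are real polynomials $u_{k,i}$ with

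$$p(x)=\sum_{k\ge1}\prod_{i=1}^m u_{k,i}(x_i),\qquad \deg u_{k,i}\le Ck^{1/r},\qquad \prod_{i=1}^m\|u_{k,i}\|\le Ce^{-ck^{1/r}}.\tag{1}$$

We use the following classical facts (Trefethen, 2013; Handelman, 1988).

**Lemma 1 [Polynomials on a cube]**

*(i) An analytic function is within $Ce^{-cL}$ of a polynomial of degree less than $L$.*

*(ii) A polynomial $u$ of degree less than $L$ in $q$ variables satisfies $\|u\|\le L^q\|u\|_{L^2}$. It is bounded by $e^{qtL}\|u\|$ on the product of the Bernstein ellipses of parameter $e^t$.*

*(iii) A strictly positive polynomial is a finite positive combination of products $\prod_j x_j^{a_j}(1-x_j)^{b_j}$.*

A *tensor* is a real $m$-linear form, and its rank is the least number of products of linear forms that sum to it. A *restriction* is obtained by applying a linear map to each argument. Direct sums $\oplus$ and Kronecker products $\otimes$ are taken argument by argument. The asymptotic rank is $\widetilde R(T)=\lim_N\operatorname{rank}(T^{\otimes N})^{1/N}$.

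For nonempty $S\subseteq[m]$, let $\langle n\rangle_S$ be the form $\sum_{k=1}^n\prod_{i\in S}f_i(k)$. The arguments outside $S$ are scalar factors, which we omit.

**Lemma 2 [Duality (Strassen, 1988; see Christandl et al., 2023, for general $m$)]**
*Call a map $F$ from tensors to $[0,\infty)$ a spectral point if it is additive under $\oplus$, multiplicative under $\otimes$, nonincreasing under restriction, and satisfies $F(\langle1\rangle_{[m]})=1$. Then $\widetilde R(T)=\max_F F(T)$.*

## 3 The Dimension of a Hidden Conditioning Set

### 3.1 General results

The following theorem removes probability from the problem. All proofs are in the Appendix.

**Theorem 3 [Characterization of separators]**
*A positive analytic density has a separator of dimension $r$ if and only if it has an expansion of order $r$.*

The terms in (1) may have either sign, so they do not form a mixture. We represent the first few terms by a mixture whose components are bounded below. Each remaining term is written into a small oscillation of the conditional densities. The oscillations are designed so that integrating out $Z$ leaves only the intended products.

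### 3.2 Two sets of variables

Write $X,Y$ for $X_1,X_2$. Their canonical correlations $\kappa_1\ge\kappa_2\ge\cdots$ are the singular values of conditional expectation between the centred subspaces of $L^2(P_X)$ and $L^2(P_Y)$.

On each cube we use the kernel $k(x,x')=\prod_j(2-x_jx_j')^{-1}$, whose feature map $\phi$ has norm at most one. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the cross-covariance operator $\Sigma_{XY}=\operatorname{Cov}(\phi(X),\phi(Y))$.

**Theorem 4 [Nonparametric rank criterion]**
*For every positive analytic density and integer $r\ge1$, the following are equivalent.*

*(i) $X$ and $Y$ have a separator of dimension $r$.*

*(ii) $\kappa_k\le C\exp(-ck^{1/r})$ for some $C,c>0$ and all $k$.*

*(iii) $\sigma_k\le C\exp(-ck^{1/r})$ for some $C,c>0$ and all $k$.*

This gives a CI test in which the conditioning variable is never observed. Fix $M,\tau>0$. Let $H_0$ state that $X\perp\!\!\!\perp Y|Z$ for some $Z\in I^r$ such that, for each $L\geq 1$, the map $z\mapsto\mathbb E[\phi(X)|Z=z]$ is uniformly within $Me^{-\tau L}$ of a polynomial of degree less than $L$. By Lemma 1, every separator satisfies this for some $M,\tau$.

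Given $n$ i.i.d. observations with centralized kernel matrices $\widetilde{\mathbf K}_X,\widetilde{\mathbf K}_Y$, let $\hat\sigma_k^2$ be the ordered eigenvalues of $n^{-2}\widetilde{\mathbf K}_X\widetilde{\mathbf K}_Y$, padded with zeros. The unconditional statistic of Zhang et al. (2011) is $n\sum_k\hat\sigma_k^2$. We use the individual terms.

**Proposition 5 [Test with a hidden conditioning set]**
*Reject $H_0$ if, for some $L\ge1$,*

$$\hat\sigma_{L^r}>Me^{-\tau L}+\frac{3\big(1+\sqrt{2\log(3/\alpha)}\big)}{\sqrt n}.$$

*This test has level $\alpha$ for every $n$. For any choice of $M,\tau$, its power tends to one against every positive analytic density with $r(p)>r$.*

### 3.3 Several sets with overlapping causes

Let $H$ be a hypergraph on $[m]$ in which every edge has at least two vertices and every vertex lies in an edge. Each edge $e$ carries a hidden cause $Z_e\in I^{d_e}$ that acts on the sets $X_i$ with $i\in e$. The causes are independent and, without loss of generality, uniform. An *$H$-model* is a density

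$$p(x)=\int\prod_{i=1}^m p_i\big(x_i\,|\,(z_e)_{e\ni i}\big)\,dz\tag{2}$$

with positive analytic mechanisms $p_i$. The true number of hidden variables is $D=\sum_e d_e$. Let $r(H)\le D$ be the largest value of $r(p)$ over all $H$-models, with arbitrary $q_i$.

Define

$$T_H(L)=\bigotimes_e\langle L^{d_e}\rangle_e,\qquad \rho(H)=\log_2\widetilde R(T_H(2)).$$

Such tensors are studied in algebraic complexity (Christandl et al., 2019). Let $R_*(L)$ be the least rank of a tensor whose coefficients are within $\ell^1$ distance $1/4$ of those of $T_H(L)$, and put $\rho_*(H)=\limsup_L\log R_*(L)/\log L$.

A bipartition of $[m]$ *splits* an edge if the edge meets both sides. Let $\operatorname{cut}(H)$ be the largest total dimension of the edges split by one bipartition.

**Theorem 6 [Hidden dimension and tensor rank]**

$$\operatorname{cut}(H)\le\rho_*(H)\le r(H)\le\lfloor\rho(H)\rfloor+1.$$

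We do not know whether the approximate exponent $\rho_*$ always equals the exact exponent $\rho$. We can nevertheless decide when hidden variables can be saved. Recall that $H$ is *2-colourable* if some bipartition splits every edge.

**Theorem 7 [Dichotomy]**

*(i) Suppose that the bipartition $(A,A^c)$ splits every edge and that $q_i\ge\sum_{e\ni i}d_e$ for all $i$. There are fixed mechanisms $p_i^*$ with the following property. For every $H$-model and almost every $t\in[0,1]$, the model $p^t$ with mechanisms $(1-t)p_i+tp_i^*$ has $r(p^t)=D$. Even the two sets $X_A,X_{A^c}$ have no separator of smaller dimension.*

*(ii) Suppose that $H$ is not 2-colourable. There is $\delta>0$, depending on the hypergraph but not on the dimensions, such that every $H$-model satisfies*

$$r(p)\le D-\delta\min_e d_e+1.$$

Part (ii) rests on an algebraic statement.

**Lemma 8 [Asymptotic rank of hypergraphs]**
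*If $H$ has edge set $E$ and is not 2-colourable, then $\widetilde R\big(\bigotimes_{e\in E}\langle2\rangle_e\big)<2^{|E|}$.*

For the triangle this is the theorem $\omega<3$ of Strassen (1969). For odd cycles, and hence for ordinary graphs, see Christandl and Zuiddam (2019). We have not seen the hypergraph statement elsewhere. Its proof uses a degeneration modelled on the identity of Schönhage (1981).

### 3.4 On the assumptions

Some restriction beyond infinite differentiability is needed for dimension to have a meaning. Every positive analytic $p$ has an expansion of order $\sum_iq_i$, namely its Chebyshev series. Running the construction of Theorem 3 on that series with a scalar $Z$ gives a positive $C^\infty$ joint density. Thus one $C^\infty$ hidden variable always suffices. The analytic class lets us hold the true model and its competitors to the same standard.

The separators we construct are new random variables, and need not be functions of the original causes. Unbounded variables and densities with zeros are outside our results.

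## 4 Application in Causal Discovery

A common way to count hidden causes is to choose the smallest latent model that fits the distribution. In the linear Gaussian case, no pattern $H$ obstructs this. Take $X_i=(Z_e+N_{i,e})_{e\ni i}$ with independent standard Gaussian causes and noises. A jointly Gaussian separator of dimension $r$ gives loading matrices $V_{i,e}$ with $r$ columns such that, for $i\ne j$, the product $V_{i,e}V_{j,f}^T$ is the identity if $e=f$ and zero otherwise. When the edges are ordered by their smallest vertex, the block matrix $(V_{\min e,e}V_{\max f,f}^T)_{e,f}$ is triangular with identity diagonal. Hence $r\ge D$.

Nonparametric models behave differently. Let $\omega<2.3714$ be the exponent of matrix multiplication (Alman et al., 2025). Let $\omega_*\in[2,\omega]$ be its approximate version, that is, $\rho_*$ for the triangle with unit dimensions. The bilinear algorithms in its definition multiply 0–1 matrices exactly after rounding.

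**Corollary 9 [Pairwise confounding]**
*If each pair among three sets has its own confounder of dimension $d$, then*

$$\omega_*d\le r(H)\le\lfloor\omega d\rfloor+1.$$

*If each pair among $m\ge3$ sets does, then $r(H)\le\lfloor\omega D/3\rfloor+1<0.791D+1$.*

For example, four sets with six scalar pairwise confounders can always be explained by five independent hidden variables, whatever the dimensions of the sets and their analytic mechanisms. The two explanations have the same observed distribution, so no amount of data separates them.

Theorem 7 also clarifies the assumption that two disjoint groups of measurements each respond to all hidden causes. Graphically, that assumption is 2-colourability. For causes of large dimension, it is necessary for the true model to be a smallest one. When it holds and the observed sets are large enough, a single cross-covariance operator generically certifies minimality, by Theorem 4. Deciding which case applies is NP-complete (Lovász, 1973).

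## 5 Conclusion

We characterized the number of analytic hidden variables needed to restore conditional independence. For two sets of variables it is determined by the spectrum of a kernel operator. For several sets it is governed by tensor rank, and 2-colourability decides whether causes of large dimension can be compressed. The exact amount of compression remains open. Already for three sets, determining it would determine the exponent of approximate matrix multiplication.

## Appendix: Proofs

We start with two lemmas. The first supplies the oscillations used in Theorem 3.

**Lemma 10** *Let $m\ge2$, $r\ge1$ and $Q=2^m$. There are real trigonometric polynomials $\chi_{k,i}$ on $I^r$, for $k\ge1$ and $i\in[m]$, of degree at most $Ck^{1/r}$ and with $\|\chi_{k,i}\|\le Ck$, such that:*

*(i) $\int\prod_{i=1}^m\chi_{k_i,i}\,dz$ equals $1$ if $k_1=\dots=k_m$, and $0$ otherwise.*

*(ii) $\int h(z_1)\prod_{i\in S}\chi_{k_i,i}\,dz=0$ whenever $\emptyset\ne S\subsetneq[m]$ and $h$ is bounded with period $1/Q$.*

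**Proof.** We first use the familiar evaluation and interpolation scheme for products of polynomials. Let $\mathcal D_L(s)=\sum_{|a|\le L}e^{2\pi\mathrm i as}$ and $s_l=l/(2L+1)$ for $0\le l\le2L$. Put

$$\varphi_{l,i}(s)=\frac{\mathcal D_L(s-s_l)}{2L+1}\quad(i<m),\qquad \varphi_{l,m}(s)=\mathcal D_{(m-1)L}(s-s_l).$$

Integration against $\varphi_{l,m}$ evaluates a trigonometric polynomial of degree at most $(m-1)L$ at $s_l$. Therefore

$$\int\prod_{i=1}^m\varphi_{l_i,i}\,ds=\prod_{i<m}\varphi_{l_i,i}(s_{l_m})=\mathbf 1\{l_1=\dots=l_m\}.$$

Take products over $r$ coordinates and substitute $s=Qz$. This gives $(2L+1)^r$ tuples of *envelopes* that satisfy (i). All their frequencies are multiples of $Q$.

Next let $\gamma_i=2^{i-1}$ for $i<m$ and $\gamma_m=2^{m-1}-1$. A sum $\sum_i\epsilon_i\gamma_i$ with $\epsilon_i\in\{0,\pm1\}$ has modulus less than $Q$. It vanishes only for $\epsilon=0$ and $\epsilon=\pm(1,\dots,1,-1)$.

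At level $j\ge0$, put $L_j=(4Q)^j$ and $\nu_j=1+4mQL_j$. Take the envelopes with $L=L_j$ and multiply the $i$th member of each tuple by $\cos(2\pi\gamma_i\nu_jz_1)$. Multiply the $m$th member also by $2^{m-1}$. List the resulting tuples level by level as $(\chi_{k,i})_i$. At level $j$ the degrees are at most $CL_j$, the norms are at most $CL_j^r$, and $k\ge cL_j^r$. This gives the size bounds.

Every $z_1$-frequency of $\chi_{k,i}$ is congruent to $\pm\gamma_i$ modulo $Q$. A product over a nonempty proper subset therefore has no $z_1$-frequency divisible by $Q$, which proves (ii).

For (i), expand the cosines into exponentials. By the same congruence, only the sign patterns $\pm(1,\dots,1,-1)$ contribute. Suppose the levels are not all equal, and let $j$ be the largest. The coefficient of $\nu_j$ in the total frequency of these exponentials is a nonzero integer. That frequency thus has modulus at least $\nu_j-Q\nu_{j-1}>2mQL_j$. The envelopes contribute at most $2(m-1)QL_j$, so the integral vanishes.

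If all levels agree, the exponentials cancel. The two sign patterns contribute the factor $2^{1-m}$, which the normalization removes. ∎

We will repeatedly use the following observation. Suppose $p$ is a sum over levels $j\ge0$, where level $j$ consists of at most $C2^{jr}$ products of polynomials of degree less than $2^j$, each with product of norms at most $Ce^{-c2^j}$. Pad level $j$ with zeros to $\lceil C\rceil2^{jr}$ terms and list all terms in order. Then $k\asymp2^{jr}$ at level $j$, so (1) holds.

**Lemma 11** *Let $p=\int\prod_ia_i(x_i,(z_e)_{e\ni i})\,dz$ with analytic $a_i$. If $\operatorname{rank}T_H(2^a)\le2^{ar}$ for some integer $a\ge1$, then $p$ has an expansion of order $r$.*

**Proof.** Approximate $a_i$ within $Ce^{-c2^j}$ by a polynomial $a_i^{(j)}$ of degree less than $2^j$ in the same variables. Put $P_j=\int\prod_ia_i^{(j)}dz$ and $P_{-1}=0$. By telescoping, $P_j-P_{j-1}$ is a sum of at most $m$ integrals $\int\prod_ib_i\,dz$. In each, the $b_i$ are uniformly bounded polynomials of degree less than $2^j$, and one has norm at most $Ce^{-c2^j}$.

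Gauss quadrature with $L=2^{j+m}$ nodes in each coordinate of $z$ evaluates these integrals exactly. Absorb the weight of $z_e$ into one factor $b_i$ with $i\in e$. The integral becomes

$$T_H(L)\big(B_1(x_1),\dots,B_m(x_m)\big),$$

where $B_i(x_i)$ is the vector of weighted values of $b_i$ at the nodes.

Let $s=\lceil(j+m)/a\rceil$. The form $T_H(L)$ is obtained from $T_H(2^a)^{\otimes s}$ by setting variables to zero. Taking the $s$th power of one fixed decomposition writes it as a sum of at most $2^{ars}\le C2^{jr}$ products of linear forms, each of $\ell^1$ norm at most $C^s$. Substituting the $B_i$ gives products of polynomials of degree less than $2^j$. Their products of norms are at most $C^{j+1}e^{-c2^j}$, and the observation above applies after decreasing $c$. ∎

**Proof of Theorem 3.** Suppose a separator of dimension $r$ exists. Then $p=\int\prod_ia_i\,dz$ with $a_1=p(x_1,z)$ and $a_i=p(x_i|z)$ for $i>1$. Apply Lemma 11 to the single edge $[m]$ of dimension $r$, with $a=1$.

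Conversely, assume (1). Rescale the factors of each term to have equal norms, so that $\|u_{k,i}\|\le Ce^{-ck^{1/r}}$.

*Step 1: a mixture bounded below.* For $\theta\in(0,1)$ let $\mathcal T_if=(1-\theta)f+\theta\int f\,dx_i$ and $\mathcal T=\mathcal T_1\cdots\mathcal T_m$. This operator and its inverse preserve polynomials and integrals, and both tend to the identity as $\theta\to0$. Fix $\theta$ such that $\mathcal T^{-1}p>0$.

Let $p_K$ be the sum of the first $K$ terms of (1). Choose $K$ so large that

$$\mathcal T^{-1}p_K>0,\qquad w:=\int p_K\ge\tfrac12,\qquad \sum_{k>K}\|u_{k,i}\|\,\|\chi_{2k,i}\|\le\theta/8\quad\text{for all }i.$$

By Lemma 1(iii), $\mathcal T^{-1}p_K=\sum_lw_l\prod_i\beta_{l,i}(x_i)$. The sum is finite, the $\beta_{l,i}$ are polynomial probability densities, $w_l>0$, and $\sum_lw_l=w$.

Partition $I$ into intervals of lengths $w_l/w$. For $s$ in the $l$th interval, set $h_i(x_i,s)=w^{1/m}\mathcal T_i\beta_{l,i}(x_i)$. Then $h_i\ge\theta/2$ and $\int\prod_ih_i\,ds=p_K$.

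*Step 2: smoothing.* Let $h_i^N$ be the $N$th Fejér mean of $h_i$ in $s$. It is a polynomial in $x_i$ and a trigonometric polynomial in $s$, and it is still at least $\theta/2$. The difference $p_K-\int\prod_ih_i^Nds$ lies in a fixed finite-dimensional space of polynomials and tends to zero by bounded convergence.

Expand this difference in monomials and distribute each coefficient equally among the $m$ factors. This writes it as $\sum_{k\le K'}\prod_iv_{k,i}(x_i)$, where $K'$ is fixed and $\|v_{k,i}\|\to0$ as $N\to\infty$. Choose $N$ such that $\sum_{k\le K'}\|v_{k,i}\|\,\|\chi_{2k-1,i}\|\le\theta/8$ for all $i$.

*Step 3: the separator.* Define

$$a_i(x_i,z)=h_i^N(x_i,Qz_1)+\sum_{k\le K'}v_{k,i}(x_i)\chi_{2k-1,i}(z)+\sum_{k>K}u_{k,i}(x_i)\chi_{2k,i}(z).$$

Then $a_i\ge\theta/4$. Both factors in the last series have degree $O(k^{1/r})$. By Lemma 1(ii) and the corresponding bound for trigonometric polynomials, for any $\eta>0$ there is a complex neighbourhood of the cube on which the $k$th term is at most $Ck\exp((\eta-c)k^{1/r})$. Taking $\eta<c$ shows that $a_i$ is analytic.

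Expand $\prod_ia_i$ and integrate over $z$. Lemma 10(ii) removes every term containing some, but not all, of the $h_i^N$. Lemma 10(i) removes the terms with unequal indices. What remains is

$$\int\prod_ia_i\,dz=\int\prod_ih_i^Nds+\sum_{k\le K'}\prod_iv_{k,i}+\sum_{k>K}\prod_iu_{k,i}=p.$$

Thus $\prod_ia_i(x_i,z)$ is a positive analytic density with marginal $p$, and it factorizes given $z$. ∎

**Proof of Theorem 4.** Let $\lambda_k$ be the singular values of $p(x,y)$ as an integral operator with respect to Lebesgue measure. We show that each condition is equivalent to

$$\lambda_k\le Ce^{-ck^{1/r}}.\tag{3}$$

The numbers $1,\kappa_1,\kappa_2,\dots$ are the singular values of $p/\sqrt{p_Xp_Y}$. The marginals are bounded above and below, so (ii) is equivalent to (3).

The uncentred operator $\mathbb E[\phi(X)\otimes\phi(Y)]$ is the composition of $p$ with two contractions, and differs from $\Sigma_{XY}$ by rank one. Hence $\sigma_{k+1}\le\lambda_k$, and (3) implies (iii).

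For the converse, the squared RKHS norm of $\sum_\beta b_\beta x^\beta$ on $I^q$ is $\sum_\beta2^{|\beta|+q}b_\beta^2$. By Cauchy's estimates and Lemma 1(ii), a polynomial of degree less than $L$ has RKHS norm at most $e^{CL}$ times its $L^2$ norm. Project $p$ onto such polynomials on both sides. Lemma 1(i) then gives

$$\lambda_{k+1}\le e^{CL}\sigma_k+Ce^{-cL}.$$

Under (iii), taking $L=\lceil\eta k^{1/r}\rceil$ with small $\eta>0$ proves (3).

If (i) holds, truncating the expansion from Theorem 3 proves (3). Finally, assume (3). Truncate the singular value decomposition of $p$ at rank $2^{jr}$, and project on both sides onto polynomials of degree less than $2^j$. The result $P_j$ satisfies $\|p-P_j\|_{L^2}\le Ce^{-c2^j}$.

With $P_{-1}=0$, the singular value decomposition of $P_j-P_{j-1}$ has at most $2\cdot2^{jr}$ terms. Its singular values are at most $Ce^{-c2^j}$, and its singular functions are polynomials of degree less than $2^j$. Lemma 1(ii) and the observation before Lemma 11 give an expansion of order $r$. Theorem 3 gives (i). ∎

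**Proof of Proposition 5.** Under $H_0$, write $\mu(z)=\mathbb E[\phi(X)|Z=z]$ and let $\mu_L$ be its polynomial approximation. Then

$$\Sigma_{XY}=\operatorname{Cov}(\mu_L(Z),\phi(Y))+\operatorname{Cov}((\mu-\mu_L)(Z),\phi(Y)).$$

The first operator has rank at most $L^r-1$, and the second has norm at most $Me^{-\tau L}$. Hence $\sigma_{L^r}\le Me^{-\tau L}$ for all $L$.

The empirical operator is formed from three averages of vectors of norm at most one. By McDiarmid's inequality, each average is within $(1+\sqrt{2\log(3/\alpha)})/\sqrt n$ of its mean with probability at least $1-\alpha/3$. The error of the operator, and hence of every singular value, is at most the sum of the three errors. This proves the level.

If $r(p)>r$, Theorem 4 implies that $\sigma_{L^r}>Me^{-\tau L}$ for some fixed $L$. Since $\hat\sigma_{L^r}\to\sigma_{L^r}$ in probability, the power tends to one. ∎

**Proof of Theorem 6.** *Upper bound.* Put $r=\lfloor\rho(H)\rfloor+1$. Since $T_H(2^a)=T_H(2)^{\otimes a}$ and $r>\rho(H)$, the hypothesis of Lemma 11 holds for large $a$. Theorem 3 gives $r(H)\le r$.

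*Cut bound.* Flatten $T_H(L)$ into a matrix along a maximum cut. This matrix has $L^{\operatorname{cut}(H)}$ nonzero singular values, all at least one. A perturbation of $\ell^1$ norm $1/4$ cannot lower its rank. Thus $\rho_*(H)\ge\operatorname{cut}(H)$.

*Lower bound on $r(H)$.* Suppose $q_i\ge\sum_{e\ni i}d_e$, and choose disjoint subvectors $x_{i,e}\in I^{d_e}$ of $x_i$. For each edge take the functions $\chi^e_{k,i}$, $i\in e$, from Lemma 10 with parameters $|e|$ and $d_e$. Let $\psi_k^e$ list the nonconstant real orthonormal trigonometric basis functions on $I^{d_e}$ by degree. Define

$$p_i^*(x_i|z)=1+\eta\prod_{e\ni i}\sum_{k\ge1}\exp(-k^{1/d_e})\,\psi_k^e(x_{i,e})\,\chi_{k,i}^e(z_e).$$

Each series converges uniformly on a complex neighbourhood. For small $\eta>0$ these are positive analytic mechanisms. Let $p^*$ be the resulting $H$-model.

For $\mathbf k=(k_e)_{e\ni i}$ with $k_e\le L^{d_e}$, put

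$$g_{i,\mathbf k}(x_i)=\eta^{-1}\prod_{e\ni i}\exp(k_e^{1/d_e})\,\psi_{k_e}^e(x_{i,e}).$$

For any density $p$, let $M_L(p)$ be the tensor with entries $\mathbb E_p\prod_ig_{i,\mathbf k^i}(X_i)$. Since $\int g_{i,\mathbf k}\,p_i^*\,dx_i=\prod_{e\ni i}\chi_{k_e,i}^e(z_e)$, Lemma 10(i) gives

$$M_L(p^*)=T_H(L).\tag{4}$$

We have $\|g_{i,\mathbf k}\|\le e^{CL}$, and the number of entries is polynomial in $L$. If $p$ has an expansion of order $r$, truncating it after $R$ terms therefore gives a tensor $M'$ with

$$\operatorname{rank}M'\le R,\qquad \|M_L(p)-M'\|_{\ell^1}\le\exp(CL-cR^{1/r}).\tag{5}$$

Apply this to $p^*$ with $r=r(p^*)$ and $R=\lceil C'L\rceil^r$, where $C'$ is large. By (4), $R_*(L)=O(L^r)$. Hence $\rho_*(H)\le r(p^*)\le r(H)$. ∎

**Proof of Lemma 8.** Fix a spectral point $F$. A sum of tensors is a restriction of their direct sum, so $F$ is subadditive.

The map $n\mapsto F(\langle n\rangle_S)$ is nondecreasing and completely multiplicative, with values in $[1,n]$. It therefore equals $n^{\xi(S)}$ for some $\xi(S)\in[0,1]$. The function $\xi$ is nondecreasing in $S$, since an argument can be removed by substituting a multiple of the all-ones vector. It is zero on singletons and one on $[m]$.

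Choose a maximal nonempty set $S$ with $\xi(S)<1$. We claim that $\xi(S^c)<1$.

Suppose not, and choose a minimal $U\subseteq S^c$ with $\xi(U)=1$. Relabel so that $U=\{1,\dots,k\}$, where $k\ge2$. By maximality and minimality,

$$\xi(S\cup\{i\})=1,\qquad \xi(U\setminus\{i\})<1\qquad(i\in U).\tag{6}$$

Let $\Omega=[n]^k$. Give each $s\in S$ the argument $(f_s,b_s)\in\mathbb R^\Omega\oplus\mathbb R$, and each $i\in U$ the argument $(\alpha_i,\beta_i)\in\mathbb R^n\oplus\mathbb R^\Omega$. Consider $W=W_0+W_1$, where

$$W_0=\sum_{y\in\Omega}\prod_{s\in S}f_s(y)\prod_{i\in U}\alpha_i(y_i),\qquad W_1=\prod_{s\in S}b_s\sum_{y\in\Omega}\prod_{i\in U}\beta_i(y).$$

We bound $F(W)$ in two ways.

*Lower bound.* Up to unused variables, $W_0=\bigotimes_{i\in U}\langle n\rangle_{S\cup\{i\}}$ and $W_1=\langle n^k\rangle_U$. Hence $F(W_0)=F(W_1)=n^k$.

The two forms use disjoint variables in every argument in $S\cup U$. In $W^{\otimes2N}$, each such argument is therefore graded by words in $\{0,1\}^{2N}$. Keep the words with exactly $N$ zeros, and reorder the factors within each word. This gives the restriction

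$$\Big\langle\tbinom{2N}{N}\Big\rangle_{S\cup U}\otimes W_0^{\otimes N}\otimes W_1^{\otimes N}.$$

Since $\xi(S\cup U)=1$, letting $N\to\infty$ gives $F(W)\ge2n^k$.

*Upper bound.* Put $g_i(y)=\alpha_i(y_i)+\varepsilon\beta_i(y)$ and

$$W(\varepsilon)=\sum_y\prod_sf_s(y)\prod_ig_i(y)+W_1.$$

This is a polynomial of degree at most $k$ in $\varepsilon$, with $W(0)=W$. For $\varepsilon\ne0$, telescoping $\prod_ig_i-\varepsilon^k\prod_i\beta_i$ gives

$$\begin{aligned}
W(\varepsilon)={}&\sum_y\Big(\prod_sf_s(y)+\varepsilon^{-k}\prod_sb_s\Big)\prod_ig_i(y)\\
&-\varepsilon^{-k}\prod_sb_s\sum_{i=1}^k\sum_y\alpha_i(y_i)\prod_{l<i}\varepsilon\beta_l(y)\prod_{l>i}g_l(y).
\end{aligned}$$

The first line is a restriction of $\langle2\rangle_S\otimes\langle n^k\rangle_{S\cup U}$. The $i$th summand of the second is a restriction of $\langle n\rangle_U\otimes\langle n^{k-1}\rangle_{U\setminus\{i\}}$. Thus

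$$F(W(\varepsilon))\le B:=2^{\xi(S)}n^k+\sum_{i=1}^kn^{1+(k-1)\xi(U\setminus\{i\})}.$$

By interpolation, $W^{\otimes N}$ is a linear combination of $kN+1$ tensors $W(\varepsilon)^{\otimes N}$ with $\varepsilon\ne0$. Hence $F(W)^N\le(kN+1)B^N$ for all $N$, and so $F(W)\le B$.

By (6), $B=(2^{\xi(S)}+o(1))n^k$ as $n\to\infty$. Since $\xi(S)<1$, this contradicts the lower bound and proves the claim.

If $H$ is not 2-colourable, some edge lies inside $S$ or inside $S^c$, and that edge has $\xi(e)<1$. Hence $F(\bigotimes_e\langle2\rangle_e)<2^{|E|}$ for every spectral point. The maximum in Lemma 2 is attained, which completes the proof. ∎

**Proof of Theorem 7.** (i) Use the mechanisms $p_i^*$ from the proof of Theorem 6, and put $k=L^D$. Since every edge is split, (4) shows that the flattening of $M_L(p^*)$ along $(A,A^c)$ contains a $k\times k$ identity matrix. Let $G_L(t)$ be the same submatrix for $p^t$. Its determinant is a polynomial in $t$ of degree at most $mk$, equal to one at $t=1$.

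The Remez inequality states that $\sup_I|P|\le(4/|J|)^{\deg P}\sup_J|P|$ for every set $J\subseteq I$ of positive measure. Hence $|\det G_L(t)|\ge(4L^2)^{-mk}$ outside a set of measure at most $L^{-2}$. By the Borel–Cantelli lemma, almost every $t$ satisfies this bound for all large $L$.

The operator norm of $G_L(t)$ is at most $e^{CL}$. For these $t$ and $L$, its singular value of index $\lceil k/2\rceil$ is therefore at least

$$e^{-CL}|\det G_L(t)|^{2/k}\ge e^{-C'L}.$$

Suppose that $X_A,X_{A^c}$ have a separator of dimension $r$. Theorem 3 and the truncation argument in (5), applied to these two sets, bound the same singular value by $\exp(CL-cL^{D/r})$. This forces $r\ge D$. A separator of all $m$ sets also separates these two, so $r(p^t)=D$.

(ii) Let $\delta=|E|-\log_2\widetilde R(\bigotimes_e\langle2\rangle_e)$, which is positive by Lemma 8, and let $d=\min_ed_e$. The tensor $T_H(2)$ is the product of $(\bigotimes_e\langle2\rangle_e)^{\otimes d}$ and a tensor of rank at most $2^{D-d|E|}$. Hence $\rho(H)\le D-\delta d$, and Theorem 6 applies. ∎

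**Proof of Corollary 9.** For the triangle, $T_H(L)$ is the form $\operatorname{Tr}(A_1A_2A_3)$ on $L^d\times L^d$ matrices. Its exact and approximate ranks are nondecreasing in the matrix size, so $\rho(H)=\omega d$ and $\rho_*(H)=\omega_*d$.

For the complete graph, Lemma 2 shows that every spectral point satisfies $\xi(e_1)+\xi(e_2)+\xi(e_3)\le\omega$ on each triangle. Averaging over triangles gives $\sum_e\xi(e)\le\omega|E|/3$, so $\rho(H)\le\omega D/3$. Both claims now follow from Theorem 6. ∎
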